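# The Gaussian Multiple Access Diamond Channel with Cooperating Base Stations: Two-Relay Capacity up to a Rate Threshold, and Symmetric $K$-Relay Capacity within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor is linked to conferencing base stations, which serve one user over a multiple access channel. For two base stations and a Gaussian channel with unit noise variance, we determine the capacity whenever it is at most $\frac12\log\big(P_1+P_2+\sqrt{1+4P_1P_2}\big)$. The powers $P_1,P_2$, the link capacities and the number of conferencing rounds are arbitrary. Above this threshold the same formula is within $0.161$ bit of capacity. For symmetric Gaussian networks with any number of base stations, we find the capacity within one bit. For these networks we also find, to first order in the conferencing capacity, the largest fronthaul that can be fully used. For discrete memoryless channels, we give an upper bound that contains the three-relay bound of Dikshtein, Saeedi Bidokhti and Shamai (2022) and can be strictly smaller.

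## I. Introduction

In the downlink of a cloud radio access network, a central processor (CP) feeds several base stations over fronthaul links of limited capacity. Base stations that hold different data use these links efficiently, whereas base stations that hold related data can transmit coherently. Conferencing between the base stations eases this conflict. With one user, the network is a diamond channel whose second hop is a multiple access channel (MAC) and whose relays are the base stations.

Without conferencing, Traskov and Kramer [2] proposed correlated codewords. Kang, Liu and Chong [3] improved on the cut-set bound using Ozarow's auxiliary noise [8]. Saeedi Bidokhti and Kramer [4] refined this method and found the two-relay Gaussian capacity up to a threshold. Symmetric networks with more relays were treated in [5]. Related converses have since appeared for general diamond channels [12] and for wired helpers without conferencing [13].

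Conferencing encoders with independent messages were studied in [9]–[11]. Zhao, Ding and Khisti [6] introduced conferencing into this diamond network. Wang, Wigger and Zaidi [7] gave a general two-relay lower bound. They also approximated the Gaussian capacity with $K$ relays and one user within $\frac12(1+\log_2K)$ bits. The closest work is that of Dikshtein, Saeedi Bidokhti and Shamai [1], who derived upper bounds for two and three relays and a common-cloud scheme for three. Their Gaussian bounds leave a gap even for two relays, and they pose general $K$ as an open problem.

This paper makes three contributions.

- Theorem 1 closes the two-relay Gaussian gap up to the rate threshold of [4], for all powers and link capacities.
- Theorem 2 extends the upper bounds of [1, Thms. 2 and 4] to any $K$ and to interactive conferencing, and strengthens them for $K=3$.
- Theorem 3 gives the symmetric Gaussian capacity within one bit for every $K$. It also gives the exact first-order effect of conferencing on the largest fronthaul that can be fully used.

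The main tool is an extremal inequality (Lemma 4) showing that a stationary Gaussian covariance is optimal among all block codes. Inequalities of this kind go back to Liu and Viswanath [15]. Sula, Gastpar and Kramer [16] treated a similar functional with a single noise level. Our proof uses the I-MMSE relation [14] and a martingale, in the spirit of MMSE crossing properties [17] and of Lehec's entropy representation [18].

## II. Problem Formulation

There are $K\ge2$ relays. The link from the CP to relay $k$ has capacity $C_{kk}$, and the link from relay $j$ to relay $k$ has capacity $C_{kj}$. The total fronthaul and conferencing capacities are
$$F=\sum_kC_{kk},\qquad B=\sum_{j\ne k}C_{kj}.$$
Logarithms are natural unless stated otherwise. A code of length $n$ and rate $R$ conveys a uniform message in three phases.

1. *CP to relays.* Relay $k$ receives a function $W_k$ of the message, taking at most $e^{nC_{kk}}$ values.
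2. *Conferencing.* The relays exchange finitely many messages on a fixed schedule. Each message is a function of its sender's index and of the messages that the sender has already received. The product of the alphabet sizes on the link $j\to k$ is at most $e^{nC_{kj}}$.
3. *Relays to user.* Relay $k$ transmits a sequence $X_k^n$, a function of everything it has received, over a memoryless MAC.

The capacity $C_\diamond$ is the supremum of the rates attainable with vanishing average error probability. The model of [1] allows one conferencing round. Our converses allow any number of rounds and our schemes use one, so all results hold in both models.

The Gaussian MAC is
$$Y=X_1+\dots+X_K+Z,\qquad Z\sim\mathcal N(0,1),\qquad \tfrac1n\mathbb E\|X_k^n\|^2\le P_k,\tag{1}$$
with $P_k>0$. The network is *symmetric* if $P_k=P$, $C_{kk}=C$ and $C_{kj}=C_0$ for $j\neq k$. In that case $F=KC$ and $B=K(K-1)C_0$.

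We write $\psi(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$, and $e_k$ is the $k$th unit vector. Conditional total correlation is
$$\Gamma(X_1;\dots;X_J|U)=\sum_jH(X_j|U)-H(X_1,\dots,X_J|U).$$

## III. The case of 2 relays

### A. Bounds on Capacity

We use the following lower bound, which extends to (1) by discretization.

**Lemma 1** ([7, Cor. 5]). *For any $P_{UX_1X_2}$,*
$$C_\diamond\ge\min\left\{\begin{array}{l}
C_{11}+C_{12}+I(X_2;Y|U,X_1),\\
C_{22}+C_{21}+I(X_1;Y|U,X_2),\\
I(X_1,X_2;Y),\\
F-I(X_1;X_2|U),\\
\frac12\big[F+B+I(X_1,X_2;Y|U)-I(X_1;X_2|U)\big]\end{array}\right\}.$$

For a $2\times2$ matrix $\Theta\succeq0$ and $k=1,2$, let
$$a_0(\Theta)=\mathbf 1^T\Theta\mathbf 1,\qquad a_k(\Theta)=\min_{c\in\mathbb R}(\mathbf 1-ce_k)^T\Theta(\mathbf 1-ce_k),\qquad \iota(\Theta)=\frac12\log\frac{\Theta_{11}\Theta_{22}}{\det\Theta}.\tag{2}$$
Set $\iota=0$ if $\Theta_{11}\Theta_{22}=0$, and $\iota=\infty$ for any other singular $\Theta$. Define
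$$\begin{aligned}
f_0&=B+\psi(a_0(\Theta)), & f_3&=\psi(a_0(\Sigma)),\\
f_1&=C_{11}+C_{12}+\psi(a_1(\Theta)),\qquad & f_4&=F-\iota(\Theta),\\
f_2&=C_{22}+C_{21}+\psi(a_2(\Theta)),
\end{aligned}\tag{3}$$
and
$$R_G=\max_{0\preceq\Theta\preceq\Sigma,\ \Sigma_{kk}\le P_k}\ \min_{0\le i\le4}f_i.\tag{4}$$
Here $\Sigma$ represents the input covariance, and $\Theta$ the covariance given the common codeword.

**Theorem 1.** *Consider the Gaussian network with two relays and arbitrary powers and link capacities. Let*
$$R^*=\tfrac12\log\big(P_1+P_2+\sqrt{1+4P_1P_2}\big).\tag{5}$$

*(a) If $R_G\le R^*$, then $C_\diamond=R_G$. In particular, $C_\diamond=R_G$ whenever $C_\diamond\le R^*$.*

*(b) For all parameters, $R_G\le C_\diamond\le R_G+\frac12\log\frac54$. The gap is less than $0.161$ bit.*

The proof is in Appendix C.

**Remark 1.** The proof also gives $C_\diamond=R_G$ above the threshold if some maximizer of (4) has $f_4>R_G$ or $\Theta_{12}\le\det\Theta$.

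**Remark 2.** For two relays we start from the multiletter inequalities of [1], extended to interactive conferencing. The improvement lies in their evaluation. In [1] the entropies are bounded separately, which lets the conferencing messages lower the entropy of the output without lowering its variance. Lemma 4 bounds these entropies jointly.

### B. Example: Symmetric Gaussian MAC

In the symmetric case there is a closed form, valid on a range that grows with $C_0$.

**Proposition 1.** *In the symmetric two-relay Gaussian network, let $R\ge0$ satisfy*
$$e^{2R}\le\min\Big\{1+4P,\ 2P+\sqrt{4P^2+e^{4C_0}}\Big\}.\tag{6}$$
*Put $A=(e^{2R-4C_0}-1)^+$ and $D=1+4P-e^{2R}$. Then $R\le C_\diamond$ if and only if*
$$2C\ge\begin{cases}R,&A\le D,\\[1mm] R+\dfrac12\log\dfrac{(A+D)^2}{4AD},&A>D.\end{cases}\tag{7}$$
*In particular, $C_\diamond=F$ if*
$$e^{2F}\le\min\Big\{1+4P,\ \frac{2(1+2P)}{1+e^{-2B}}\Big\}.\tag{8}$$

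The proof is in Appendix E.

As an example, take $P=1$, $C=\frac14\log\frac{64}{15}$ and $C_0=\frac14\log\frac32$. At $e^{2R}=4$ we have $A=5/3$ and $D=1$, and (7) holds with equality. The capacity is therefore exactly one bit.

Both upper bounds in [1, Props. 2 and 3] are at least $\frac12\log_24.1>1.017$ bits here, as one sees by substituting $\rho=0.55$ and $\rho_c=0$. Their only constraint involving the auxiliary noise variance $N$ becomes
$$4.1\big(\tfrac{41}{15}+N\big)(1+N)\le\tfrac{64}{15}(1.6975+N)^2.$$
This holds for all $N$, because the right side minus the left is a convex quadratic with negative discriminant.

## IV. The case of $K$ relays

### A. Lower Bounds

For $0\le\rho<1$, put $g=1+(K-1)\rho$ and
$$\Delta(\rho)=-\tfrac12\log g-\tfrac{K-1}2\log(1-\rho).\tag{9}$$

**Lemma 2** ([5, Thm. 3]). *The symmetric Gaussian network without conferencing has capacity at least $\min\{F-\Delta(\rho),\psi(gKP)\}$.*

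Neither of the next two schemes uses a cloud common to all relays. In the first, pairs of relays take turns. In the second, a relay performs the encoding of Lemma 2 for the others.

**Proposition 2.** *Consider the symmetric Gaussian network with $K$ relays.*

*(a) $C_\diamond$ is at least the capacity of the symmetric two-relay network with the same totals $F,B$ and with power $KP/2$ per relay.*

*(b) Let $0<q\le P$, $0\le\rho<1$, and*
$$R_p=\psi(K(P-q)),\qquad R_c=\psi\Big(\frac{gKq}{1+K(P-q)}\Big),\qquad R=R_p+R_c.$$
*If $R\le F$ and $R+R_c+\Delta(\rho)\le F+B$, then $R\le C_\diamond$.*

The proof is in Appendix F.

### B. Upper Bound

Let $\mathcal P=\{\mathcal S_1,\dots,\mathcal S_J\}$ be a partition of the relays. Call a conferencing link *crossing* if its ends lie in different blocks. For a union $\mathcal S$ of blocks, possibly empty, let $c_{\mathcal P}(\mathcal S)$ be $\sum_{k\in\mathcal S}C_{kk}$ plus the total capacity of the crossing links that start outside $\mathcal S$. Write $X=(X_1,\dots,X_K)$.

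**Theorem 2.** *For a discrete memoryless MAC and arbitrary link capacities,*
$$C_\diamond\le\sup_{P_X}\ \min_{\mathcal P}\ \inf_{P_{V|Y}}\ \max_{P_{U|X}}\ \min\left\{\begin{array}{l}
I(X;Y),\\
\min_{\mathcal S}\big[c_{\mathcal P}(\mathcal S)+I(X;Y|U,X_{\mathcal S})\big],\\
F-(J-1)I(X;V|U)+\sum_{j=1}^JI(X;V|U,X_{\mathcal S_j})\end{array}\right\},\tag{10}$$
*where $U-X-Y-V$ is a Markov chain, $V$ has a finite alphabet, and $|\mathcal U|\le\prod_k|\mathcal X_k|+2^J$.*

The proof is in Appendix G.

**Remark 3.** The partition into singletons gives [1, Thms. 2 and 4], with our $U$ standing for their pair $(U,T)$. Other partitions can be strictly better.

For example, take $K=3$ and the binary adder $Y=X_1+X_2$. Let $C_{11}=C_{22}=\frac12\log3$ and $C_{23}=C_{32}=\log3$, with all other links zero. The singleton bound is $\log3$: choose uniform inputs that differ with probability $1/3$, and $U=X_2$. The partition $\{1\},\{2,3\}$ gives the bound of [4, Thm. 3], which by [4, Thm. 8] equals the capacity and is smaller than $\log3$.

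### C. Gaussian MAC

For $J\ge2$ and $A,D\ge0$, define the continuous function
$$G_J(A,D)=\max_{0\le t\le1}\Big[(J-1)\,\psi(tA)-J\,\psi\Big(\frac{tAD}{A+D}\Big)\Big],\tag{11}$$
with $G_J(0,0)=0$.

**Proposition 3.** *In the symmetric Gaussian network, let $0\le R\le C_\diamond$ and $D=1+K^2P-e^{2R}$. Then $D\ge0$ and*
$$F\ge R+G_K\big((e^{2R-2B}-1)^+,D\big),\tag{12}$$
$$F+B\ge R+G_K\big(e^{2R}-1,D\big),\tag{13}$$
$$F\ge R+G_2\big((e^{2R-B}-1)^+,KP\big).\tag{14}$$

The proof is in Appendix D. Bound (14) comes from splitting the relays at random into two groups.

**Theorem 3.** *Consider the symmetric Gaussian network with any $K\ge2$.*

*(a) Let $\bar R$ be the largest $R\in[0,\min\{F,\psi(K^2P)\}]$ that satisfies (13). Then*
$$\bar R-\log2\le C_\diamond\le\bar R.$$

*(b) If $F>\psi(KP)+\frac B2$, then $C_\diamond<F$. If $B\le\psi(2KP)$ and $F\le\psi(KP)+\frac B2-\frac{B^2}4$, then $C_\diamond=F$.*

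The proof is in Appendix H.

**Remark 4.** For three relays, part (b) shows that the fronthaul can be fully used up to $F=\psi(3P)+3C_0+O(C_0^2)$. The bounds of [1] place the coefficient of $C_0$ only between $2$ and $4$.

To see this, let the inputs be independent given $U$, with average conditional variance $p$. Then $I(X;Y|U)\le\psi(3p)$ and $I(X;Y)\le\psi(9P-6p)$, and a Gaussian common cloud attains both. Hence, for small $b$, the conditions $I(X;Y)\ge F$ and $I(X;Y|U)\ge F-b$ can be met up to $F=\psi(3P)+\frac23b+O(b^2)$. At $R=F$, the lower bound [1, Cor. 1] requires these conditions with $b=3C_0$. The upper bound [1, Thm. 4] is satisfied when they hold with $b=6C_0$.

## V. Conclusions and Discussion

For two conferencing relays on a Gaussian MAC, superposition and Marton coding with Gaussian codebooks are optimal up to the rate $R^*$, and one conferencing round suffices. For symmetric Gaussian networks with more relays, pairwise cooperation is first-order optimal at the limit of full fronthaul use. Delegating the encoding to a relay comes within one bit of capacity.

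We have not determined the two-relay capacity for all parameters above $R^*$, nor the exact capacity in general for $K\ge3$. For two relays on a general discrete channel, Theorem 2 extends [1, Thm. 2] to interactive conferencing but does not lower it.

## Appendix

Except in Appendix G, $X_k$ and $Y$ denote whole sequences when a code is discussed.

### A. Multiletter Upper Bound

For a code of length $n$, put $W=(W_1,\dots,W_K)$ and $r=I(W;Y)/n=I(X;Y)/n$. By Fano's inequality, for every $R<C_\diamond$ some code has $r\ge R$.

**Lemma 3.** *Fix a partition $\mathcal P$, and let $U$ list the messages sent on crossing links. For every union $\mathcal S$ of blocks,*
$$\Gamma(X_{\mathcal S_1};\dots;X_{\mathcal S_J}|U)\le n(F-r),\tag{15}$$
$$nr\le n\,c_{\mathcal P}(\mathcal S)+I(X;Y|U,X_{\mathcal S}),\tag{16}$$
$$\Gamma(X_1;\dots;X_K)\le n(F+B-r).\tag{17}$$

**Proof.** Write $U=(U_1,U_2,\dots)$ in order of transmission. If $U_l$ leaves block $\mathcal S_j$, it is a function of $(W_{\mathcal S_j},U^{l-1})$. The usual argument for interactive protocols (cf. [9], [19]) gives
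$$\sum_jI(W_{\mathcal S_j};U)=\sum_l\sum_jI(W_{\mathcal S_j};U_l|U^{l-1})\ge\sum_lH(U_l|U^{l-1})=I(W;U).$$
Thus conditioning on $U$ does not increase the total correlation of the $W_{\mathcal S_j}$. That total correlation is at most $nF-H(W)\le n(F-r)$. Since $X_{\mathcal S_j}$ is a function of $(W_{\mathcal S_j},U)$, data processing gives (15).

Given $W_{\mathcal S}$, only messages that start outside $\mathcal S$ contribute to the chain rule for $U$. Hence $H(W_{\mathcal S},U)\le nc_{\mathcal P}(\mathcal S)$. Also
$$nr\le H(W_{\mathcal S},U)+I(W;Y|W_{\mathcal S},U)\le H(W_{\mathcal S},U)+I(X;Y|U,X_{\mathcal S}),$$
which gives (16).

Finally, let $T_k$ be everything that relay $k$ receives. Then $\sum_kH(T_k)\le n(F+B)$ and $H(T_1,\dots,T_K)=H(W)\ge nr$. Since $X_k$ is a function of $T_k$, (17) follows. ∎

### B. Auxiliary Lemmas

Let $X_1,\dots,X_J\in\mathbb R^n$ and $U$ be finitely valued random variables, with $J\ge2$. Put $S=\sum_kX_k$ and $\hat\Sigma_{jk}=\mathbb E\langle X_j,X_k\rangle/n$. Let $(Z_s)$ be an independent standard Brownian motion in $\mathbb R^n$, and let $V_s=sS+Z_s$. Then $V_1$ is the output of the Gaussian MAC. Define
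$$I_0(s)=\tfrac1nI(X;V_s|U),\qquad I_k(s)=\tfrac1nI(X;V_s|U,X_k),\quad 1\le k\le J.$$
Nonnegativity of $\Gamma(X_1;\dots;X_J|U,V_t)$ gives the Ozarow-type bound used in [3]–[5]:
$$\tfrac1n\Gamma(X_1;\dots;X_J|U)\ge(J-1)I_0(t)-\sum_{k=1}^JI_k(t).\tag{18}$$

Fix a $J\times J$ matrix $\Theta\succ0$. Put $v_0=\mathbf 1$, and for $k\ge1$ put $v_k=\mathbf 1-c_ke_k$ with $c_k=(\Theta\mathbf 1)_k/\Theta_{kk}$. Let $a_k=v_k^T\Theta v_k$, which agrees with (2). Since $c_k$ minimizes the quadratic form in (2), we have for all $k\ge0$
$$a_k=v_k^T\Theta\mathbf 1\le a_0,\qquad\nabla_\Theta a_k=v_kv_k^T.$$

**Lemma 4** (Extremal inequality). *Let $0<t\le1$ and $\gamma,\nu_0,\dots,\nu_J\ge0$. Put $\gamma_0=-(J-1)\gamma$, put $\gamma_k=\gamma$ for $k\ge1$, and let*
$$\varphi(\Theta)=\sum_{k=0}^J\big[\nu_k\psi(a_k)+\gamma_k\psi(ta_k)\big].$$
*If $\Lambda=\nabla\varphi(\Theta)$ is positive semidefinite, then*
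$$\sum_{k=0}^J\big[\nu_kI_k(1)+\gamma_kI_k(t)\big]\le\varphi(\Theta)+\operatorname{tr}\big(\Lambda(\hat\Sigma-\Theta)\big).\tag{19}$$

**Proof.** *Step 1: a martingale.* Let $\mathcal F_s$ be generated by $U$ and $(V_u)_{u\le s}$. Let $\zeta_s$ be the $J$-tuple with components $X_j-(\Theta\mathbf 1)_jZ_s$. For $s\le1$, the increment $Z_1-Z_s$ is independent of $\mathcal F_s$. Hence
$$\Xi_s=\mathbb E[\zeta_s|\mathcal F_s]=\mathbb E[\zeta_1|\mathcal F_s]$$
is a square-integrable martingale. Its Gram matrix $Q(s)$, with entries $\mathbb E\langle\Xi_{s,j},\Xi_{s,k}\rangle/n$, is therefore positive semidefinite and nondecreasing in the semidefinite order.

*Step 2: one correction matrix for all terms.* Let $m_k(s)$ be the per-symbol minimum mean-square error (MMSE) of $S$ given $(U,X_k,V_s)$, with $X_k$ omitted when $k=0$. The I-MMSE relation [14], applied for each value of the conditioning variables, states that
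$$I_k(\tau)=\frac12\int_0^\tau m_k(s)\,ds.$$
Conditioning on the path up to time $s$ instead of on $V_s$ changes nothing, because the Brownian bridge is independent of $(X,U,V_s)$.

We have $v_k^T\zeta_s=S-c_kX_k-a_kZ_s$, where the term $c_kX_k$ is absent for $k=0$. Consequently
$$(1+sa_k)S=v_k^T\zeta_s+c_kX_k+a_kV_s.$$
Thus $(1+sa_k)^2m_k(s)$ is the per-symbol MMSE of $v_k^T\zeta_s$ given $\mathcal F_s$ and $X_k$. Dropping $X_k$ from the conditioning gives
$$(1+sa_k)^2m_k(s)\le v_k^T\hat\Sigma v_k+sa_k^2-v_k^TQ(s)v_k,$$
with equality for $k=0$. Integrating, for $\tau\le1$,
$$I_k(\tau)\le\psi(\tau a_k)+\frac{\tau\,v_k^T(\hat\Sigma-\Theta)v_k}{2(1+\tau a_k)}-\frac12\int_0^\tau\frac{v_k^TQ(s)v_k}{(1+sa_k)^2}\,ds,\tag{20}$$
again with equality for $k=0$.

The only negative coefficient in (19) belongs to $k=0$, so we may substitute (20) in every term. The left side of (19) is then at most its right side minus $\frac12\int_0^1\operatorname{tr}(Q(s)H(s))\,ds$, where
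$$H(s)=\sum_{k=0}^J\frac{\nu_k+\gamma_k\mathbb 1\{s<t\}}{(1+sa_k)^2}\,v_kv_k^T.$$

*Step 3: the correction is nonnegative.* Let $L(s)=\int_s^1H(u)\,du$. Then $L(0)=2\Lambda\succeq0$, and clearly $L(s)\succeq0$ for $s\ge t$. For $s<t$,
$$\frac{1+sa_0}{t-s}\,L(s)=\sum_{k=0}^J\frac{1+sa_0}{1+sa_k}\left[\frac{1-s}{t-s}\cdot\frac{\nu_k}{1+a_k}+\frac{\gamma_k}{1+ta_k}\right]v_kv_k^T.$$
Each bracket is nondecreasing in $s$, because $t\le1$. For $k=0$ the prefactor equals one. For $k\ge1$ the bracket is nonnegative and the prefactor is nondecreasing, because $a_k\le a_0$.

The sum therefore dominates its value $L(0)/t$ at $s=0$, and $L(s)\succeq0$ on $[0,1]$. Since $L(1)=0$, integration by parts gives
$$\int_0^1\operatorname{tr}(QH)\,ds=\operatorname{tr}\big(Q(0)L(0)\big)+\int_0^1\operatorname{tr}\big(L\,dQ\big)\ge0.\qquad∎$$

**Lemma 5.** *Let $A,D\ge0$. If $I_0(1)\ge\psi(A)$ and $J\operatorname{tr}\hat\Sigma-\mathbf 1^T\hat\Sigma\mathbf 1\le D$, then*
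$$\tfrac1n\Gamma(X_1;\dots;X_J|U)\ge G_J(A,D).$$

**Proof.** By continuity we may assume $D>0$. We may also assume $G_J(A,D)>0$, so that $A>0$ and the maximizer $t$ in (11) is positive. Put $h=D/(A+D)$. The derivative in (11) is nonnegative at this $t$, so
$$\frac{J-1}{1+tA}\ge\frac{Jh}{1+tAh}\ge\frac{Jh^2}{1+tAh}.\tag{21}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and take
$$\Theta=\frac A{J^2}\mathbf 1\mathbf 1^T+\frac D{J(J-1)}\Pi.$$
Then $a_0=A$. For $k\ge1$ we have $a_k=Ah$ and $c_k=c:=J(1-h)$, and $\sum_{k\ge1}v_kv_k^T=Jh^2\mathbf 1\mathbf 1^T+c^2\Pi$. With $\gamma=1$ and $\nu_1=\dots=\nu_J=0$,
$$2\Lambda=\Big[\frac{\nu_0}{1+A}-\frac{(J-1)t}{1+tA}+\frac{Jh^2t}{1+tAh}\Big]\mathbf 1\mathbf 1^T+\frac{tc^2}{1+tAh}\Pi.$$
By (21), some $\nu_0\ge0$ makes the bracket vanish. Then $\Lambda\succeq0$. Moreover $\operatorname{tr}(\Lambda(\hat\Sigma-\Theta))\le0$, because $\operatorname{tr}(\Pi\hat\Sigma)\le D/J=\operatorname{tr}(\Pi\Theta)$. Lemma 4 gives
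$$(J-1)I_0(t)-\sum_{k\ge1}I_k(t)\ge G_J(A,D)+\nu_0\big(I_0(1)-\psi(A)\big),$$
and (18) completes the proof. ∎

For $A>0$, the derivative in (11) has the sign of $(J-1)A-D-tAD$. Hence $G_2(A,D)=0$ exactly when $A\le D$, and
$$G_2(A,D)=\frac12\log\frac{(A+D)^2}{4AD}\qquad\text{if }D<A\le D(1+A).\tag{22}$$

### C. Proof of Theorem 1

**Achievability.** In Lemma 1, take $U\sim\mathcal N(0,\Sigma-\Theta)$, and let $(X_1,X_2)$ be $U$ plus an independent $\mathcal N(0,\Theta)$ vector. The five terms become $f_1,f_2,f_3,f_4$ and $(f_0+f_4)/2$. Hence $C_\diamond\ge R_G$.

**Converse for (a).** The $f_i$ are upper semicontinuous on the compact convex feasible set of (4), so a maximizer $(\Sigma,\Theta)$ exists. Since $C_\diamond\le F$, we may assume $R_G<F$.

Take any code and the partition into singletons. By (15), (16), (18) and the maximum entropy bound, for every $t\in(0,1]$,
$$\begin{aligned}
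r&\le B+I_0(1), & r&\le\psi(a_0(\hat\Sigma)),\\
r&\le C_{11}+C_{12}+I_1(1),\qquad & r&\le F-I_0(t)+I_1(t)+I_2(t),\\
r&\le C_{22}+C_{21}+I_2(1).
\end{aligned}\tag{23}$$
These inequalities correspond to the terms in the same positions in (3). We show that $r\le R_G$.

*Case 1: $f_4>R_G$ at the maximizer.* Let $f=\min\{f_0,f_1,f_2,f_3\}$, a concave function. We claim that $\max f=R_G$. Suppose instead that $f(\Sigma',\Theta')>R_G$ at some feasible point.

If $\Theta\ne0$, move a small fraction $\lambda>0$ of the way from $(\Sigma,\Theta)$ to that point. Concavity gives $f>R_G$ at the new point. Also $\iota$ tends to $\iota(\Theta)$ as $\lambda\to0$. This is clear if $\Theta\succ0$. Otherwise exactly one diagonal entry of $\Theta$ vanishes, and the squared correlation along the segment is $O(\lambda)$. So all five terms exceed $R_G$ for small $\lambda$, a contradiction.

If $\Theta=0$, use instead $\Theta''=\lambda\operatorname{diag}(P_1,P_2)$ and $\Sigma''=(1-\lambda)\Sigma'+\Theta''$. Then $f_0,f_1,f_2$ strictly increase, $f_4=F$, and $f_3>R_G$ for small $\lambda$. This is again a contradiction, and the claim follows.

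Let $\hat\Theta\preceq\hat\Sigma$ be the per-symbol second-moment matrix of $X-\mathbb E[X|U]$. The maximum entropy bound, applied to the errors of linear estimators, gives $I_k(1)\le\psi(a_k(\hat\Theta))$ for $k=0,1,2$. Thus $r\le f(\hat\Sigma,\hat\Theta)\le R_G$.

*Case 2: $f_4=R_G$ at the maximizer.* Now $0<\iota(\Theta)<\infty$. Hence $\Theta\succ0$, $\Theta_{12}\ne0$, and all $f_i$ are smooth near the maximizer.

*Step 1: multipliers.* No feasible direction increases all active terms to first order. Apply the minimax theorem to their linearizations. It gives weights $w_i\ge0$, summing to one and supported on the terms with $f_i=R_G$, such that $(\Sigma,\Theta)$ maximizes
$$\alpha\,\mathbf 1^T\Sigma'\mathbf 1+\operatorname{tr}(\Lambda\Theta')$$
over feasible $(\Sigma',\Theta')$. Here $\alpha=w_3/(2+2a_0(\Sigma))$ and
$$\Lambda=\sum_{k=0}^2\frac{w_k\,v_kv_k^T}{2(1+a_k)}+\frac{w_4}2\Big(\Theta^{-1}-\operatorname{diag}\big(\Theta_{11}^{-1},\Theta_{22}^{-1}\big)\Big),\tag{24}$$
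with $v_0=(1,1)^T$, $v_1=(-\Theta_{12}/\Theta_{11},1)^T$ and $v_2=(1,-\Theta_{12}/\Theta_{22})^T$.

This is a linear problem in the positive semidefinite variables $\Theta'$ and $\Sigma'-\Theta'$. Its power constraints are strictly feasible, so they have Lagrange multipliers $\mu_1,\mu_2\ge0$. Since $\Theta\succ0$, the optimality conditions are
$$\Lambda=\operatorname{diag}(\mu_1,\mu_2)-\alpha\mathbf 1\mathbf 1^T\succeq0,\qquad\Lambda(\Sigma-\Theta)=0,\qquad\mu_k(P_k-\Sigma_{kk})=0.\tag{25}$$

*Step 2: the auxiliary noise level.* If $w_4=0$, put $t=1$ and go to Step 3. Otherwise put $t=\Theta_{12}/\det\Theta$. We show that $0<t\le1$.

If $\Theta_{12}<0$, then (24) gives $\Lambda_{12}>0$, contradicting $\Lambda_{12}=-\alpha$. So $\Theta_{12}>0$ and $t>0$. By (24), both diagonal entries of $\Lambda$ are positive. Hence $\mu_k>0$ and $\Sigma_{kk}=P_k$.

Next, $f_3=R_G$. This is immediate if $w_3>0$. If $w_3=0$, then $\Lambda$ is diagonal and positive definite, so $\Sigma=\Theta$. By (24), $\Lambda_{12}=0$ then forces $w_0>0$. Therefore $R_G=f_0=B+f_3\ge f_3\ge R_G$.

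The hypothesis $R_G\le R^*$ now reads $1+2\Sigma_{12}\le\sqrt{1+4P_1P_2}$, which implies
$$\Sigma_{12}\le\det\Sigma.\tag{26}$$
This is the only use of that hypothesis. If $\Sigma=\Theta$, then $t\le1$ follows.

Otherwise, (25) and $\Lambda\ne0$ give $\Sigma-\Theta=zz^T$ with $\Lambda z=0$. Choose the sign of $z$ so that $\mathbf 1^Tz\ge0$, and put $y=\Theta^{-1}z$. Then
$$v_1^Tz=\frac{\det\Theta}{\Theta_{11}}\,y_2,\qquad v_2^Tz=\frac{\det\Theta}{\Theta_{22}}\,y_1,\qquad y_1-\frac{z_1}{\Theta_{11}}=-\frac{\Theta_{12}}{\Theta_{11}}\,y_2.$$
If $y_1>0>y_2$, every term of (24) contributes nonnegatively to $(\Lambda z)_1$, and the last term contributes positively. This contradicts $\Lambda z=0$. The case $y_2>0>y_1$ is symmetric, so $y_1y_2\ge0$.

The off-diagonal entry of the identity $\Sigma^{-1}=\Theta^{-1}-yy^T/(1+z^Ty)$, together with (26), gives
$$t=\frac{\Sigma_{12}}{\det\Sigma}-\frac{y_1y_2}{1+z^Ty}\le1.$$

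*Step 3: the extremal inequality.* For $\Theta'\succ0$, let
$$\iota_t(\Theta')=\psi(ta_0(\Theta'))-\psi(ta_1(\Theta'))-\psi(ta_2(\Theta')).$$
Evaluating $I(X_1;X_2|V_t)$ for a scalar Gaussian pair with covariance $\Theta'$ gives
$$\iota(\Theta')-\iota_t(\Theta')=\iota\big((\Theta'^{-1}+t\mathbf 1\mathbf 1^T)^{-1}\big)\ge0.\tag{27}$$
When $w_4>0$, our choice of $t$ makes $\Theta^{-1}+t\mathbf 1\mathbf 1^T$ diagonal. The difference (27) then attains its minimum, zero, at $\Theta$. So $\iota$ and $\iota_t$ have the same value and gradient there.

Take $\nu_k=w_k$ for $k=0,1,2$, and $\gamma=w_4$. Whether or not $w_4=0$, the gradient $\nabla\varphi(\Theta)$ equals the matrix (24), which is positive semidefinite by (25). Average (23) with the weights $w_i$, and apply Lemma 4 and the concavity of $\psi$:
$$r\le R_G+\alpha\,\mathbf 1^T(\hat\Sigma-\Sigma)\mathbf 1+\operatorname{tr}\big(\Lambda(\hat\Sigma-\Theta)\big)=R_G+\sum_k\mu_k(\hat\Sigma_{kk}-P_k)\le R_G.$$
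The equality uses (25). This proves (a).

**Part (b).** Suppose $R_G>R^*$, and put $p=\sqrt{P_1P_2}$. Full cooperation gives $C_\diamond\le\psi(P_1+P_2+2p)$. Since $P_1+P_2\ge2p$,
$$e^{2(C_\diamond-R_G)}\le\frac{1+P_1+P_2+2p}{P_1+P_2+\sqrt{1+4p^2}}\le\frac{1+4p}{2p+\sqrt{1+4p^2}}=1+u-u^2\le\frac54,$$
where $u=\sqrt{1+4p^2}-2p$. ∎

### D. Proof of Proposition 3

By continuity, it suffices to consider $R$ for which some code has $r\ge R$. The maximum entropy bound gives $\mathbf 1^T\hat\Sigma\mathbf 1\ge e^{2R}-1$, so
$$0\le K\operatorname{tr}\hat\Sigma-\mathbf 1^T\hat\Sigma\mathbf 1\le D.$$
For the partition into singletons, (16) with $\mathcal S=\emptyset$ gives $I_0(1)\ge R-B$. Lemma 5 and (15) then give (12). Lemma 5 with constant $U$, together with (17), gives (13).

For (14), choose independent uniform signs $\epsilon_1,\dots,\epsilon_K$, independent of the message and the noise. Partition the relays by sign. Let $\tilde X_1$ and $\tilde X_2$ be the sums of the inputs in the two groups, an empty sum being zero. Let $\tilde U$ consist of the signs and the messages on the resulting crossing links.

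Each link is crossing with probability $1/2$. Averaging (15) and (16) over the signs gives
$$I(\tilde X_1;\tilde X_2|\tilde U)\le n(F-R),\qquad I(\tilde X_1,\tilde X_2;Y|\tilde U)\ge n(R-B/2).$$
For this pair, the second-moment quantity in Lemma 5 equals
$$\tfrac1n\mathbb E\|\tilde X_1-\tilde X_2\|^2=\tfrac1n\mathbb E\Big\|\sum_k\epsilon_kX_k\Big\|^2=\tfrac1n\sum_k\mathbb E\|X_k\|^2\le KP.$$
Lemma 5 with $J=2$ gives (14). ∎

### E. Proof of Proposition 1

Condition (6) is equivalent to $D\ge0$ and $A\le D(1+A)$. By (22), the right side of (7) is therefore $R+G_2(A,D)$. Necessity follows from (12).

For sufficiency, assume (7). If $R\le\psi(2P)$, take $\Sigma=\Theta=\operatorname{diag}(P,P)$. Otherwise $\max\{A,D\}\le e^{2R}-1$, and we choose $\Sigma$ and $\Theta$, each with equal diagonal entries, as follows. Both assign variance $D$ to $X_1-X_2$. To $X_1+X_2$, the matrix $\Sigma$ assigns variance $e^{2R}-1$ and $\Theta$ assigns $\max\{A,D\}$. Then $\Sigma_{kk}=P$, $0\preceq\Theta\preceq\Sigma$ and $\iota(\Theta)=G_2(A,D)$.

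In both cases $f_0,f_3,f_4\ge R$. Moreover $f_1=f_2\ge(f_0+f_4)/2$, by (27) with $t=1$, or directly if $\Theta=0$. Hence $R\le R_G\le C_\diamond$.

Finally, (8) says that $A\le D$ at $R=F$, which implies both (6) and (7). ∎

### F. Coding Schemes: Proof of Proposition 2

(a) Divide the time equally among the $\binom K2$ pairs. The active pair uses the two-relay code while the other relays are silent. Each relay is active for a fraction $2/K$ of the time, so it uses average power $P$ and fronthaul $F/K=C$. Each directed conferencing link carries $(B/2)/\binom K2=C_0$.

(b) Superpose two layers, with the usual arbitrarily small backoffs in rate and power.

- The *private layer* uses independent Gaussian random codebooks of power $P-q$ and rate $R_p/K$ per relay.
- The *correlated layer* uses the code of Lemma 2, scaled to power $q$ and noise variance $1+K(P-q)$. It has rate $R_c$, and its $K$ indices have total rate $R_c+\Delta$, where $\Delta=\Delta(\rho)$.

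Averaged over the private codebooks, the private layer is independent Gaussian noise. The user can therefore decode the correlated layer, subtract it, and decode the private layer.

Use many sub-blocks, and put $\theta=\min\{1,B/(R_c+\Delta)\}$. In a fraction $1-\theta$ of them, the CP sends the indices of the correlated layer directly. In the others, it sends the rate-$R_c$ message to one relay, which runs the encoder and forwards the other $K-1$ indices. Rotating this role equalizes the link loads.

The total conferencing rate is at most $\theta(R_c+\Delta)\le B$. The total fronthaul rate is
$$R+(1-\theta)\Delta\le R+(R_c+\Delta-B)^+\le F.\qquad∎$$

### G. Proof of Theorem 2

We single-letterize Lemma 3 as in [1], [4]. Fix $\mathcal P$ and $P_{V|Y}$, and generate $V^n$ memorylessly from $Y^n$. Let $X_{(i)}$ be the input tuple at time $i$, and put $U'_i=(U,V^{i-1})$. For every $\mathcal S$, the chain rule and memorylessness give
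$$I(X^n;V^n|U,X_{\mathcal S}^n)\le\sum_iI(X_{(i)};V_i|U'_i,X_{\mathcal S,i}),$$
with equality for $\mathcal S=\emptyset$. Since $V^{i-1}$ is generated from $Y^{i-1}$ alone, also
$$I(X^n;Y^n|U,X_{\mathcal S}^n)\le\sum_iI(X_{(i)};Y_i|U'_i,X_{\mathcal S,i}).$$
As in (18), the left side of (15) is at least
$$(J-1)I(X^n;V^n|U)-\sum_jI(X^n;V^n|U,X_{\mathcal S_j}^n).$$

Let $T$ be an independent uniform time index. These inequalities and Lemma 3 show that $r$ is at most the innermost minimum in (10), evaluated with input $X_{(T)}$ and auxiliary $(U'_T,T)$. The required Markov chain holds by memorylessness.

The law of $X_{(T)}$ depends on neither $\mathcal P$ nor $P_{V|Y}$, which justifies the order of optimization. The support lemma, applied to preserve this law, the cut terms and the last term, gives the cardinality bound. ∎

### H. Proof of Theorem 3

(a) Proposition 3 gives $C_\diamond\le\bar R$. Put $R=\bar R-\log2$. If $R\le\psi(KP)$, then Lemma 2 with $\rho=0$ gives $R\le C_\diamond$.

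Otherwise put $A=e^{2\bar R}-1$ and $g_0=(e^{2R}-1)/(KP)$. Then $A>3$ and
$$1<g_0\le\frac{A}{4KP}\le\frac K4.$$
Taking $t=3/A$ in (11) gives
$$G_K(A,K^2P-A)\ge-\log2-\frac K2\log\Big(1-\frac{3A}{4K^2P}\Big)\ge\frac{3A}{8KP}-\log2.$$
Hence (13) implies $F+B-R\ge\frac32g_0$.

In Proposition 2(b), take $q=P/2$ and $g=2g_0-1$. Then $R_p+R_c=R$ and $0\le\rho\le\frac12$. We have $R_c\le\psi(g)$, and $-\log(1-\rho)\le2\rho\log2$ on this interval. Therefore
$$R_c+\Delta(\rho)\le\psi(1/g)+(g-1)\log2\le2g_0\log2<\tfrac32g_0.$$
Since also $R\le F$, both conditions of Proposition 2(b) hold, and $R\le C_\diamond$.

(b) If $C_\diamond=F$, then (14) gives $G_2\big((e^{2F-B}-1)^+,KP\big)=0$. This means $e^{2F-B}\le1+KP$, which proves the first statement.

For the second, Proposition 2(a) and (8) show that $C_\diamond=F$ if
$$e^{2F}\le\min\Big\{1+2KP,\ \frac{2(1+KP)}{1+e^{-2B}}\Big\}.$$
When $B\le\psi(2KP)$, the second entry is the minimum. The condition then reads
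$$F\le\psi(KP)+\tfrac B2-\tfrac12\log\cosh B.$$
The inequality $\log\cosh B\le B^2/2$ completes the proof. ∎

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] M. Dikshtein, S. Saeedi Bidokhti, and S. Shamai, "Bounds on the capacity of the multiple access diamond channel with cooperating base-stations," *Proc. IEEE ISIT*, 2022; arXiv:2205.01748.

[2] D. Traskov and G. Kramer, "Reliable communication in networks with multi-access interference," *Proc. IEEE ITW*, 2007.

[3] W. Kang, N. Liu, and W. Chong, "The Gaussian multiple access diamond channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1510.00994.

[5] S. Saeedi Bidokhti, G. Kramer, and S. Shamai, "Capacity bounds on the downlink of symmetric, multi-relay, single receiver C-RAN networks," arXiv:1702.01828.

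[6] W. Zhao, D. Y. Ding, and A. Khisti, "Capacity bounds for a class of diamond networks with conferencing relays," *IEEE Commun. Lett.*, 2015.

[7] C.-Y. Wang, M. Wigger, and A. Zaidi, "On achievability for downlink cloud radio access networks with base station cooperation," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1610.09407.

[8] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[9] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[10] S. I. Bross, A. Lapidoth, and M. Wigger, "The Gaussian MAC with conferencing encoders," *Proc. IEEE ISIT*, 2008.

[11] O. Simeone, O. Somekh, G. Kramer, H. V. Poor, and S. Shamai, "Three-user Gaussian multiple access channel with partially cooperating encoders," *Proc. Asilomar Conf.*, 2008.

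[12] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[13] J. Park and R. W. Heath, Jr., "Finite-rate wired helpers in MIMO channels: Capacity and incremental rate," arXiv:2612.21172.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[16] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

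[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[19] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.
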